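\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tabularx}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\eps}{\varepsilon}
\newcommand{\bS}{\mathbf S}
\newcommand{\bh}{\mathbf h}
\DeclareMathOperator{\Lin}{Lin}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Renorming Featured Reproducing Kernel Banach Spaces:\\ Representer Theorems of Optimal Length for All Datasets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a reproducing kernel Hilbert space, the minimal-norm interpolant of $m$ data is a combination of $m$ kernel sections. In special featured reproducing kernel Banach spaces, the representer theorem of de la Higuera, Herrera and Velasco gives a finite kernel expansion only under a condition on the dataset, and it does not bound the number of terms.

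We determine when, and at what cost, an equivalent norm removes this condition. For feature maps with $\sigma$-compact range, this is possible exactly when the kernel sections span a norming subspace, and the infimal distortion equals the norming constant. In a reflexive space a distortion of $1+\eps$ therefore suffices. Every minimal-norm interpolant is then unique and is a finite expansion whose centres do not depend on the labels.

For Sobolev, Besov and Triebel--Lizorkin spaces on $\R^d$ of smoothness $s$ and integrability $1<p<\infty$, with a wavelet kernel, we find the optimal length of these expansions. It has order $m\log(1/\eps)$ for arbitrary sites when $s-d/p$ is not an integer. When $s-d/p$ is an integer, no equivalent norm admits a bound in terms of $m$. The kernel sections can be chosen to be neural networks of one fixed architecture.
\end{abstract}

\section{Introduction}

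A representer theorem reduces learning in an infinite-dimensional function space to a search for finitely many coefficients. In a reproducing kernel Hilbert space (RKHS) this reduction has three useful features \cite{KW,SHS}. It applies to every dataset, the kernel centres are known before the labels are seen, and their number is linear in the sample size.

De la Higuera, Herrera and Velasco \cite{HHV} studied the question in special featured reproducing kernel Banach spaces (RKBSs). Their main result \cite[Theorem~5.1]{HHV} says that a minimal-norm interpolation (MNI) problem has a solution $\sum_i\beta_ik(\cdot,x_i')$ if and only if some interpolant of this form attains its norm on the span of the training features. This has to be checked for each dataset. As we shall see, in a Sobolev space with its wavelet norm it fails for all nonzero labels.

The norm of such a space is usually specified only up to equivalence. We therefore fix the functions and the kernel, and ask whether one equivalent norm can satisfy the criterion for all datasets at once. We answer this question for general kernels, and we recover all three features of the Hilbert theorem in the classical smoothness spaces. Table~\ref{tab} compares the statements.

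\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.4}
\begin{tabularx}{\textwidth}{p{1.5cm}XXXX}
\hline
\textbf{Aspect}&\textbf{RKHS}&\textbf{Theorem 5.1 of \cite{HHV}}&\textbf{Theorem \ref{thm:A}}&\textbf{Theorem \ref{thm:B}}\\
\hline
Space&Hilbert&Special featured&Special featured, $\sigma$-compact features&Sobolev or Besov, $s-d/p\notin\Z$\\
Norm&Given&Given&Distortion $\kappa+\eps$, with $\kappa$ optimal&Distortion $1+\eps$\\
Datasets&All&Those meeting the criterion&All&All\\
Centres&The sites&May depend on the labels&Depend only on the sites&Depend only on the sites\\
Length&$m$&No bound&Finite&Order $m\log(1/\eps)$, optimal\\
\hline
\end{tabularx}
\caption{Representer theorems for $m$ sites. The constant $\kappa$ is defined in \eqref{eq:kappa}. It equals $1$ in reflexive spaces.}
\label{tab}
\end{table}

\medskip\noindent\textbf{Contributions.}
\begin{enumerate}
\item For feature maps with $\sigma$-compact range, we give a necessary and sufficient condition, free of any reference to data, for an equivalent norm to give finite kernel expansions for all datasets. We also compute the infimal distortion (Theorem~\ref{thm:A}).
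\item Let $1<p,r<\infty$, and let $s-d/p$ be positive and not an integer. On $B^s_{p,r}(\R^d)$ and $F^s_{p,r}(\R^d)$ we construct a strictly convex norm, within $1+\eps$ of the wavelet norm, whose MNI solutions on any $m$ sites lie in the span of $O(m\log(1/\eps))$ kernel sections determined by the sites (Theorem~\ref{thm:B}).
\item We prove that the change of norm, the order $m\log(1/\eps)$ and the restriction on $s-d/p$ are all necessary (Theorem~\ref{thm:C}).
\item We deduce exact representations by sums of fixed-architecture networks, of length independent of the number of outputs (Corollary~\ref{cor:net}).
\end{enumerate}

Section~\ref{sec:rel} discusses earlier work and Section~\ref{sec:set} fixes the setting. Section~\ref{sec:gen} proves the general theorem. Section~\ref{sec:wav} develops the estimates for smoothness spaces, and Section~\ref{sec:opt} derives the optimal length. Section~\ref{sec:net} treats networks, and Section~\ref{sec:conc} concludes.

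\section{Related Work}\label{sec:rel}

In a general Banach space, MNI solutions are described through the subdifferential of the predual norm \cite{WX}. This description need not produce kernel expansions. Expansions with at most $m$ terms are available for $\ell^1$ and measure norms \cite{FJ}, and more generally one can use $m$ extreme points of the unit ball \cite{Boyer,BC}. The latter statement gives no information for a strictly convex norm, where every unit vector is extreme. Wang, Xu and Yan \cite{WXY} obtain sparse kernel expansions under assumptions of $\ell^1$ type, and they observe that the usual norm of $\ell^p$, $1<p<\infty$, does not promote sparsity.

Centres that do not depend on the labels are harder to obtain. For $\ell^1$ coefficient norms, Song, Zhang and Hickernell \cite{SZH} show that the sites can serve as centres exactly when a Lebesgue constant is at most one. Wang, Song and Zhang \cite{WSZ} recently showed that the corresponding theorem fails in general for $\ell^p$ coefficient norms with $p>1$, and they study a relaxed version. In Sobolev spaces with $p>d$, Fefferman, Israel and Luli \cite{FIL} compute, with storage $O(m)$, an interpolant whose norm is optimal up to a constant factor. Our interpolants are exact minimizers of a single norm, chosen before the sample size and the sites.

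Several of our tools are borrowed. The constant $\kappa$ is the reciprocal of Dixmier's characteristic \cite{Dix}. The slowly decreasing weights in Section~\ref{sec:gen} come from polyhedral and smooth renorming theory; see \cite{FPST,DHR}. Proposition~\ref{prop:count} is a form of the counting principle behind well-separated pair decompositions \cite{CK}, which are also used in \cite{FIL}. Making a bounded semigroup contractive by taking a supremum over orbits is classical. The main new step is to prove that the reductions attached to \emph{all} finite sets of sites generate a semigroup bounded by $1+\eps$.

\section{Norm Interpolation in Special Featured RKBSs}\label{sec:set}

We recall the setting of \cite{HHV}, over the real field. Let $W$ be a nonzero Banach space of functions on a set $X'$ with continuous point evaluations. Let $k:X\times X'\to\R$ be such that the features $\Phi(x):=k(x,\cdot)$ belong to $W$ and span a dense subspace. Identifying $\mu\in W^*$ with the function $x\mapsto\mu(\Phi(x))$ turns $W^*$ into a space $B$ of functions on $X$, called a \textbf{special featured RKBS}. We write $\langle f,w\rangle$ for the pairing, so that
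\[
\langle f,\Phi(x)\rangle=f(x),\qquad \langle k(\cdot,x'),w\rangle=w(x').
\]
The \textbf{finite kernel expansions} are the elements of $V:=\Lin\{k(\cdot,x'):x'\in X'\}$. This space separates the points of $W$, so it is weak$^*$ dense in $B$.

A \textbf{dataset} consists of a nonempty finite set $S\subseteq X$ of sites and of labels $\boldsymbol y\in\R^S$ that some $f\in B$ interpolates. We put $W_S:=\Lin\Phi(S)$.

\begin{definition}
A norm $N$ on $B$ is \textbf{compatible} if it is dual to an equivalent norm $N_*$ on $W$. Its \textbf{distortion} is the least ratio $b/a$ such that $a\|\cdot\|\le N\le b\|\cdot\|$. It has the \textbf{finite representer property} if, for every dataset, the problem
\begin{equation}\label{eq:mni}
\operatorname*{arg\,min}\{N(f):f\in B,\ f|_S=\boldsymbol y\}
\end{equation}
has a solution in $V$.
\end{definition}

With a compatible norm, $B$ is again a special featured RKBS with the same kernel. In a reflexive space every equivalent norm is compatible. For $f\in V$, the next statement is the criterion of \cite[Theorem~5.1]{HHV}.

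\begin{proposition}\label{prop:cert}
Let $N$ be compatible. Problem \eqref{eq:mni} has a solution, which is unique if $N$ is strictly convex. An interpolant $f$ is a solution if and only if $\langle f,w\rangle=N(f)$ for some $w\in W_S$ with $N_*(w)\le1$.
\end{proposition}

\begin{proof}
The interpolants are the extensions to $W$ of one functional on $W_S$. By the Hahn--Banach theorem, their least norm is attained and equals the norm of that functional. The latter norm is attained because $W_S$ is finite-dimensional. Finally, the solutions form a convex subset of a sphere, which gives uniqueness.
\end{proof}

\begin{remark}\label{rem:reg}
Suppose that a subspace $V_S$ contains a solution of \eqref{eq:mni} for all labels on $S$. Consider the objective $\mathcal Q(f|_S)+\varphi(N(f))$, with any real-valued loss $\mathcal Q$ and a nondecreasing $\varphi$. Replacing $f$ by a solution in $V_S$ for the labels $f|_S$ does not increase it. If $N$ is strictly convex and $\varphi$ is strictly increasing, every minimizer lies in $V_S$. Thus the representer theorems below also cover regularized learning.
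\end{remark}

\section{Representer Theorems for All Datasets}\label{sec:gen}

Weak$^*$ density of $V$ gives no control of the norms of approximating expansions. We show that such control is all that a representer theorem requires. Define
\begin{equation}\label{eq:kappa}
\|w\|_V:=\sup\{\langle f,w\rangle:f\in V,\ \|f\|\le1\},\qquad
\kappa:=\sup_{w\ne0}\frac{\|w\|}{\|w\|_V}\in[1,\infty].
\end{equation}
The subspace $V$ is \textbf{norming} if $\kappa<\infty$. We say that the features are \textbf{$\sigma$-compact} if $\Phi(X)$ is covered by countably many compact subsets of $W$. This holds for every continuous feature map on an open or closed subset of $\R^d$.

\begin{theorem}[Representer theorem for all datasets]\label{thm:A}
Let $B$ be a special featured RKBS with $\sigma$-compact features. The following are equivalent.

$\mathrm{(i)}$ $V$ is norming.

$\mathrm{(ii)}$ Some compatible norm has the finite representer property.

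$\mathrm{(iii)}$ There is a strictly convex compatible norm $N$ with the following property. For every finite $S\subseteq X$ there are $x_1',\dots,x_n'\in X'$ such that, for all labels on $S$, the solution of \eqref{eq:mni} has the form $\sum_{i=1}^n\beta_ik(\cdot,x_i')$.

Moreover, in both $\mathrm{(ii)}$ and $\mathrm{(iii)}$ the infimum of the possible distortions is $\kappa$.
\end{theorem}

\begin{proof}
$\mathrm{(iii)\Longrightarrow(ii)}$ is clear.

$\mathrm{(ii)\Longrightarrow(i)}$ Let $N$ have the finite representer property and distortion $D$. Given $w\in W_S$, choose $f\in B$ with $\|f\|=1$ and $\langle f,w\rangle=\|w\|$. Let $g\in V$ solve \eqref{eq:mni} for the labels $f|_S$. Then $\|g\|\le D$ and $\langle g,w\rangle=\|w\|$, so $\|w\|\le D\|w\|_V$. The union of the spaces $W_S$ is dense, and hence $\kappa\le D$.

$\mathrm{(i)\Longrightarrow(iii)}$ Fix $0<\eps\le1$, and cover $\Phi(X)$ by nonempty compact sets $C_1\subseteq C_2\subseteq\cdots$. The space $W$ is separable. Take a dense sequence $(w_i)_{i\ge1}$ in its unit ball and define $T:\ell^2\to W$ by $T\xi=\eps\sum_i2^{-i}\xi_iw_i$. Then $\|T\|\le\eps$, the adjoint $T^*$ is injective, and the image $H$ of the closed unit ball is compact. The sets
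\[
K_j:=j\,\overline{\operatorname{co}}(C_j\cup-C_j)+H
\]
are compact as well. Using finite nets of these sets, choose increasing spaces $V_j$, each spanned by finitely many kernel sections, such that
\[
p_j(w):=\sup\{\langle f,w\rangle:f\in V_j,\ \|f\|\le1\}\ge\|w\|_V-\eps4^{-j}\qquad(w\in K_j).
\]
Put $q(w):=\sup_{j\ge1}(1+\eps2^{-j})p_j(w)$. Every $w\in\Lin\Phi(X)$ belongs to $K_j$ for all large $j$. By density,
\[
\kappa^{-1}\|w\|\le\|w\|_V\le q(w)\le(1+\eps)\|w\|_V\le(1+\eps)\|w\|\qquad(w\in W).
\]
Let $q^*$ be the dual norm, and define
\[
N(f):=q^*(f)+\|T^*f\|_2 .
\]
This is the support function of the closed symmetric convex body $\{q\le1\}+H$. So $N$ is compatible, and this body is the unit ball of $N_*$. The second summand is a strictly convex norm, and therefore so is $N$. The distortion is at most $(1+\eps)(\kappa+\eps)$.

Given $S$, choose $j\ge4$ so large that $j\,\overline{\operatorname{co}}(C_j\cup-C_j)$ contains the $N_*$-unit ball of $W_S$. We claim that every solution $f\neq0$ with sites $S$ belongs to $V_j$. Take $w$ from Proposition~\ref{prop:cert} and write $w=u+h$ with $q(u)\le1$ and $h\in H$. Then $u\in K_j$. The equality $\langle f,w\rangle=N(f)$ forces $\langle f,u\rangle=q^*(f)$. Hence $q(u)=1$ and $\|u\|_V\ge1/2$. Since $j\ge4$,
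\[
(1+\eps2^{-j})p_j(u)\ge(1+\eps2^{-j})\|u\|_V-2\eps4^{-j}>(1+\eps2^{-j-1})\|u\|_V .
\]
The strict inequality between the outer terms persists near $u$. Consequently $q=\max_{i\le j}(1+\eps2^{-i})p_i$ in a neighbourhood of $u$.

Let $v\in W$ be annihilated by $V_j$. Then $q(u+tv)=1$ for small $|t|$, so
\[
\langle f,u+tv\rangle\le q^*(f)=\langle f,u\rangle .
\]
It follows that $\langle f,v\rangle=0$. As $V_j$ is finite-dimensional, $f\in V_j$. This proves (iii). Letting $\eps\to0$ and using $\kappa\le D$ gives the last assertion.
\end{proof}

\begin{corollary}\label{cor:refl}
Consider special featured RKBSs with $\sigma$-compact features.

$\mathrm{(i)}$ If $B$ is reflexive, then Theorem~\ref{thm:A}$\mathrm{(iii)}$ holds with distortion at most $1+\eps$, for every $\eps>0$.

$\mathrm{(ii)}$ Let $W$ be a separable Banach space. All such RKBSs with predual isometric to $W$ admit a compatible norm with the finite representer property if and only if $\dim W^{**}/W<\infty$.
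\end{corollary}

\begin{proof}
In a reflexive space $V$ is norm dense, so $\kappa=1$. For (ii) we use the theorem of Davis and Lindenstrauss \cite{DL}: $W^*$ has a non-norming subspace that separates the points of $W$ if and only if $\dim W^{**}/W=\infty$. Any such subspace occurs as $V$. Indeed, take it as $X'$, take a countable dense subset of $W$ as $X$, and put $k(x,x')=x'(x)$.
\end{proof}

\paragraph{Interpretation and implications.}
In the reflexive case, every obstruction detected by the criterion of \cite{HHV} disappears after one arbitrarily small change of norm. The compactness argument gives no bound on the number of centres. For that we need a different construction.

\section{Sobolev and Besov Spaces as Featured RKBSs}\label{sec:wav}

We now attach to each finite set $S$ a linear map that preserves values on $S$ and moves wavelet coefficients towards $O(|S|)$ indices. The purpose of this section is to bound arbitrary products of these maps.

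Fix $d\ge1$, $1<p,r<\infty$ and $s>d/p$, and put $\alpha:=s-d/p$. On $\R^d$ we use the maximum norm. Fix an integer $M\ge s+5d+1$ and a compactly supported biorthogonal tensor-product wavelet system $\psi^e,\widetilde\psi^e\in C^M(\R^d)$, $e\in\{0,1\}^d$. Here $e=0$ corresponds to the scaling functions, and for $e\ne0$ the moments of $\widetilde\psi^e$ of order less than $M$ vanish. Daubechies wavelets and the spline wavelets of \cite{CDF} qualify when their orders are large enough. Choose $a\ge1$ so that $[-a,a]^d$ contains all their supports.

Let $\Lambda$ be the set of triples $\lambda=(j,v,e)$ with $j\ge0$, $v\in\Z^d$, and $e\ne0$ if $j>0$. We call $j=j(\lambda)$ the \textbf{level} of $\lambda$. Put
\begin{gather*}
x_\lambda:=2^{-j}v,\qquad Q_\lambda:=x_\lambda+[0,2^{-j})^d,\qquad I_\lambda:=\{x:|x-x_\lambda|\le a2^{-j}\},\\
k(x,\lambda):=\psi_\lambda(x):=2^{-j\alpha}\psi^e(2^jx-v),\qquad
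c_\lambda(g):=2^{j(\alpha+d)}\int g(x)\widetilde\psi^e(2^jx-v)\,dx .
\end{gather*}
Let $Y$ be either of the reflexive sequence spaces on $\Lambda$ with norms
\[
\|c\|_{b_{p,r}}:=\Big(\sum_{j\ge0}\Big(\sum_{j(\lambda)=j}|c_\lambda|^p\Big)^{r/p}\Big)^{1/r},\qquad
\|c\|_{f_{p,r}}:=\Big\|\Big(\sum_\lambda|c_\lambda|^r|Q_\lambda|^{-r/p}1_{Q_\lambda}\Big)^{1/r}\Big\|_{L^p}.
\]
The unit vectors form a normalized $1$-unconditional basis of $Y$. On a single level, the norm is equivalent to the $\ell^p$ norm, uniformly in the level. With $p_-:=\min(p,r)$ and $p_+:=\max(p,r)$, Minkowski's inequality gives
\begin{equation}\label{eq:disj}
\Big(\sum_i\|c^{(i)}\|_Y^{p_+}\Big)^{1/p_+}\le\Big\|\sum_ic^{(i)}\Big\|_Y\le\Big(\sum_i\|c^{(i)}\|_Y^{p_-}\Big)^{1/p_-}
\end{equation}
for disjointly supported sequences. In particular, $\|c\|_{\ell^{p_+}}\le\|c\|_Y$.

From now on,
\[
B:=\Big\{f=\sum_\lambda c_\lambda\psi_\lambda:c\in Y\Big\},\qquad\|f\|:=\|c\|_Y .
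\]
Since $\alpha>0$, a wavelet series with bounded coefficients converges absolutely and locally uniformly. Biorthogonality gives $c_\lambda=c_\lambda(f)$, and we identify $f$ with $c$. The map $\Phi(x)=(\psi_\lambda(x))_\lambda$ is continuous into $\ell^1\subseteq Y^*$, and only $0\in Y$ annihilates its range. Thus $B$ is a reflexive special featured RKBS with $W=Y^*$, $X'=\Lambda$ and kernel $k$.

Up to equivalence of norms, $B$ is the Besov space $B^s_{p,r}(\R^d)$ or the Triebel--Lizorkin space $F^s_{p,r}(\R^d)$ \cite{FrJ,Kyr,Tri}. The Sobolev spaces are the spaces $F^s_{p,2}(\R^d)$. As $C_c^\infty\subseteq B$, all labels can be interpolated. Below, $C$ and $c_0$ denote positive constants that depend only on $d,s,p,r$ and the wavelets, and that may change from line to line.

For the rest of this section assume that $\gamma:=\dist(\alpha,\Z)>0$. Let $L\ge2$ be an integer with $2^L\ge2a$, and put
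\[
\rho(h):=2^{\max(|h|-L,\,0)}\qquad(h\in\Z).
\]

\begin{definition}
Let $S\subseteq\R^d$ be finite and nonempty. An index $\lambda$ \textbf{meets} $S$ if $I_\lambda\cap S\ne\emptyset$. An index $\lambda$ of level $j$ is \textbf{quiet} for $S$ if $j\ge L$ and some $z\in I_\lambda\cap S$ satisfies
\begin{equation}\label{eq:quiet}
S\cap\{x:2^{-j-L}<|x-z|\le2^{-j+L}\}=\emptyset .
\end{equation}
We fix one such $z$ and call it the \textbf{anchor} of $\lambda$. The set of indices that meet $S$ and are not quiet is denoted by $\Gamma_S$.
\end{definition}

The elements of $\Gamma_S$ will be the kernel centres. We count them first.

\begin{proposition}\label{prop:count}
$|\Gamma_S|\le CL|S|$.
\end{proposition}

\begin{proof}
The levels $j<L$ contribute at most $CL|S|$ indices. Call a set $t$-separated if its pairwise distances exceed $t$. For $j\ge L$, let $Z_j$ be a maximal $2^{-j}$-separated set of points $z\in S$ that violate \eqref{eq:quiet}. If $\lambda\in\Gamma_S$ has level $j$, then $x_\lambda$ is within $(a+1)2^{-j}$ of $Z_j$. So level $j$ contributes at most $C|Z_j|$ indices.

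Choose increasing sets $\mathcal N_i$, $i\ge-1$, where $\mathcal N_i$ is a maximal $2^{-i}$-separated subset of $S$. Put $\mathcal D_j:=\mathcal N_{j+L+1}\setminus\mathcal N_{j-L-1}$. For $z\in Z_j$, take $x\in S$ in the annulus of \eqref{eq:quiet}. Take $z',x'\in\mathcal N_{j+L+1}$ within $2^{-j-L-1}$ of $z$ and $x$, respectively. The map $z\mapsto z'$ is injective, and $0<|x'-z'|\le2^{-j+L+1}$.

Hence either $z'\in\mathcal D_j$, or else $z'\in\mathcal N_{j-L-1}$ and $x'\in\mathcal D_j$. In the second case a given $x'$ arises from at most $2^d$ points $z'$. Therefore $|Z_j|\le(1+2^d)|\mathcal D_j|$. Each point of $S$ belongs to at most $2L+2$ of the sets $\mathcal D_j$, and the result follows.
\end{proof}

On $S$, a quiet wavelet agrees with a wavelet series whose coefficients are small. This is where we use $\gamma>0$.

\begin{proposition}\label{prop:repl}
Let $\lambda$ be quiet for $S$, with level $j$ and anchor $z$. There are numbers $b^S_{\nu\lambda}$ such that $\psi_\lambda=\sum_\nu b^S_{\nu\lambda}\psi_\nu$ on $S$ and, for $\nu$ of level $i$,
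\begin{gather}
|b^S_{\nu\lambda}|\le C2^{-\gamma L}\rho(i-j)^{-5d-1},\label{eq:size}\\
b^S_{\nu\lambda}\ne0\ \Longrightarrow\ |x_\nu-z|\le C(2^{-i}+2^{-j-L}).\label{eq:loc}
\end{gather}
\end{proposition}

\begin{proof}
Let $\pi$ be the Taylor polynomial of $\psi_\lambda$ at $z$ of degree $\alpha_0:=\lfloor\alpha\rfloor$. Fix a smooth function $\chi$ that equals $1$ for $|x|\le1/4$ and vanishes for $|x|\ge1$. Put $J_-:=j-L+1$, $J_+:=j+L-2$, and
\[
g_-(x):=\chi(2^{J_-}(x-z))\,\pi(x),\qquad g_+(x):=\chi(2^{J_+}(x-z))\,(\psi_\lambda-\pi)(x).
\]
Both cutoffs equal $1$ for $|x-z|\le2^{-j-L}$. The functions $g_\pm$ and $\psi_\lambda$ vanish for $|x-z|>2^{-j+L}$. By \eqref{eq:quiet}, $g_-+g_+=\psi_\lambda$ on $S$.

For $|\beta|\le M$ we have $|\partial^\beta\psi_\lambda|\le C2^{j(|\beta|-\alpha)}$. Taylor's formula and Leibniz's rule give
\[
|\partial^\beta g_-|\le C2^{-j\alpha}2^{L\alpha_0}2^{J_-|\beta|},\qquad
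|\partial^\beta g_+|\le C2^{-j\alpha}2^{-L(\alpha_0+1)}2^{J_+|\beta|}.
\]
Since $\gamma=\min(\alpha-\alpha_0,\alpha_0+1-\alpha)$, we can write
\[
g_\pm(x)=2^{-\gamma L}2^{-J_\pm\alpha}\omega_\pm(2^{J_\pm}(x-z)),
\]
where $\omega_\pm$ is supported in $[-1,1]^d$ and $\|\omega_\pm\|_{C^M}\le C$.

Fix smooth functions $\zeta_\beta$, supported in $\{1/2<|x|<1\}$, that are biorthogonal to the monomials $x^\beta$ with $|\beta|<M$. Replace $\omega_\pm$ by $\omega_\pm-\sum_{|\beta|<M}(\int\omega_\pm x^\beta)\zeta_\beta$. By \eqref{eq:quiet}, this does not change $g_\pm$ on $S$. The bounds on support and derivatives persist, and the moments of $g_\pm$ of order less than $M$ now vanish.

We estimate $c_\nu(g_\pm)$. If $i>J_\pm$, expand $g_\pm$ to order $M-1$ at $x_\nu$ and use the moments of the dual wavelet. If $i\le J_\pm$, expand the dual function at $z$ and use the moments of $g_\pm$. This gives
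\[
|c_\nu(g_\pm)|\le C2^{-\gamma L}
\begin{cases}2^{-(i-J_\pm)(M-\alpha)},&i>J_\pm,\\ 2^{-(J_\pm-i)(M+\alpha+d)},&i\le J_\pm.\end{cases}
\]
Put $b^S_{\nu\lambda}:=c_\nu(g_-+g_+)$ if $\nu$ meets $S$, and $b^S_{\nu\lambda}:=0$ otherwise. The wavelet series of $g_-+g_+$ converges to it in $L^2$ and locally uniformly, and the omitted terms vanish on $S$. This proves the identity. The bound \eqref{eq:size} follows from $|J_\pm-j|\le L$.

If $b^S_{\nu\lambda}\ne0$, then $I_\nu$ contains a point $x\in S$ and a point within $2^{-j+L-1}$ of $z$. If $|x-z|\le2^{-j-L}$, then \eqref{eq:loc} is clear. Otherwise $|x-z|>2^{-j+L}$, so $2a2^{-i}\ge2^{-j+L-1}$ and $|x_\nu-z|\le3a2^{-i}$.
\end{proof}

Set $b^S_{\nu\lambda}:=0$ when $\lambda$ is not quiet for $S$. Let $D_S$ be the coordinate projection onto $\Gamma_S$, and define the matrices
\[
G_S:=(b^S_{\nu\lambda}),\qquad E_S:=(|b^S_{\nu\lambda}|),\qquad A_S:=D_S+E_S .
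\]
For a list $\bS=(S_1,\dots,S_T)$ of nonempty finite sets, put
\[
D_\bS:=D_{S_T}\cdots D_{S_1},\qquad A_\bS:=A_{S_T}\cdots A_{S_1},\qquad
R_\bS:=\sum_{t=1}^TE_{S_t}A_{S_{t-1}}\cdots A_{S_1}.
\]
For the empty list, $D_\bS=A_\bS=I$ and $R_\bS=0$. We need bounds that do not depend on $T$. To obtain them, we follow individual coefficients through the product.

\begin{definition}
Fix $\bS$. A \textbf{path} is a sequence $(\lambda_0,\dots,\lambda_n)$, $n\ge1$, for which there are times $0=t_0<t_1<\dots<t_n\le T$ such that, for $1\le i\le n$,
\[
\lambda_{i-1}\in\Gamma_{S_t}\quad(t_{i-1}<t<t_i),\qquad b^{S_{t_i}}_{\lambda_i\lambda_{i-1}}\ne0 .
\]
Its \textbf{weight} is $\prod_i|b^{S_{t_i}}_{\lambda_i\lambda_{i-1}}|$. Its \textbf{type} is $\bh=(h_1,\dots,h_n)$, where $h_i:=j(\lambda_i)-j(\lambda_{i-1})$. It \textbf{survives} if $\lambda_n\in\Gamma_{S_t}$ for $t_n<t\le T$. We write $\rho(\bh):=\prod_i\rho(h_i)$.
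\end{definition}

The time $t_i$ is the first $t>t_{i-1}$ with $\lambda_{i-1}\notin\Gamma_{S_t}$, so it is determined by $\lambda_0,\dots,\lambda_{i-1}$. Expanding the products shows that the $(\nu,\lambda)$ entry of $R_\bS$ is the total weight of the paths from $\lambda$ to $\nu$. The same entry of $A_\bS-D_\bS$ is the total weight of those that survive.

For a path, put $\ell_i:=\sum_{l=0}^i2^{-j(\lambda_l)}$. Summing \eqref{eq:loc} along the path, we find a fixed constant $C_0\ge1$ such that
\begin{equation}\label{eq:drift}
I_{\lambda_0}\cup\dots\cup I_{\lambda_i}\subseteq\{x:|x-x_{\lambda_0}|\le C_0\ell_i\}.
\end{equation}
For each $1\le t\le t_i$, one of $\lambda_0,\dots,\lambda_{i-1}$ meets $S_t$. Therefore
\begin{equation}\label{eq:alive}
\dist(x_{\lambda_0},S_t)\le C_0\ell_{i-1}\qquad(1\le t\le t_i).
\end{equation}

An index has about $2^{dL}$ neighbours that are $L$ levels finer. If all of them could feed it at different times, the factor $2^{-\gamma L}$ would be lost. The next result excludes this. The first neighbour to move needs an empty annulus, and the coefficients inside that annulus are then erased.

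\begin{proposition}\label{prop:paths}
Let $\bh\in\Z^n$. At most $C^n\rho(\bh)^d$ paths of type $\bh$ start at a given index, and at most $C^n\rho(\bh)^{2d}$ end at a given index.
\end{proposition}

\begin{proof}
Once $\lambda_0,\dots,\lambda_{i-1}$ are known, so is $t_i$, and \eqref{eq:loc} leaves at most $C\rho(h_i)^d$ choices for $\lambda_i$. This proves the first bound.

Now consider only the paths of type $\bh$ that end at a given index. They share their levels, and hence the numbers $\ell_i$. Let $\mathcal X$ be the set of their starting points $x_{\lambda_0}$, and let $m_i$ be the least number of cubes of side $\ell_i$ that cover $\mathcal X$. By \eqref{eq:drift}, $m_n\le C$. We claim that
\begin{equation}\label{eq:cover}
m_{i-1}\le C\rho(h_i)^dm_i\qquad(1\le i\le n).
\end{equation}
Put $j:=j(\lambda_{i-1})$ and $\tau:=2^{-j+L-2}$. Then
\[
\ell_i=\ell_{i-1}+2^{-j-h_i}\le\ell_{i-1}+4\rho(h_i)\tau .
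\]
If $\tau\le C_0\ell_{i-1}$, then \eqref{eq:cover} follows by subdividing cubes.

Suppose instead that $C_0\ell_{i-1}<\tau$. Then $\mathcal X$ is covered by $C\rho(h_i)^dm_i$ cubes of side $\tau$. Let $U$ be one of them that intersects $\mathcal X$. Among the paths with starting point in $U$, choose one whose time $t_i$ is least, and call this time $t$. Let $z\in S_t$ be the anchor of its index $\lambda_{i-1}$. By \eqref{eq:drift}, $\dist(z,U)\le C_0\ell_{i-1}$.

Let $y\in\mathcal X\cap U$. By \eqref{eq:alive} and the minimality of $t$, there is $x\in S_t$ with $|x-y|\le C_0\ell_{i-1}$. Thus $|x-z|\le3\tau<2^{-j+L}$. Now \eqref{eq:quiet} forces $|x-z|\le2^{-j-L}\le\ell_{i-1}$. So all of $\mathcal X\cap U$ lies within $(C_0+1)\ell_{i-1}$ of $z$, which proves \eqref{eq:cover}.

It follows that $m_0\le C^n\rho(\bh)^d$. Since $\ell_0=2^{-j(\lambda_0)}$, there are at most $Cm_0$ starting indices. The first bound now implies the second.
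\end{proof}

This count suffices for Besov spaces. For $f_{p,r}$ we also need to know that the endpoints of surviving paths are sparse.

\begin{proposition}\label{prop:carl}
Let $\Omega$ be the set of first and last indices of the surviving paths of type $\bh$. Put $K:=\sum_i(1+|h_i|)$ and $\Theta:=K\rho(\bh)^{3d}$. Every sequence $c$ supported in $\Omega$ satisfies
\[
\|c\|_{f_{p,r}}\le C\Theta^{1/p'}\|c\|_{\ell^p},\qquad \|c\|_{\ell^p}\le C\Theta^{1/p}\|c\|_{f_{p,r}},
\]
where primes denote conjugate exponents.
\end{proposition}

\begin{proof}
We may assume that $\Omega\neq\emptyset$. Write $\rho=\rho(\bh)$, so that $\rho\le2^K$. The function $\delta(x):=\max_t\dist(x,S_t)$ is $1$-Lipschitz. Let $\lambda\in\Omega$ have level $i$, and fix a surviving path of type $\bh$ with endpoint $\lambda$. Every $S_t$ is met by some index of this path, and $\ell_n\le2^{K-i}$. Hence $\delta(x_\lambda)\le2C_02^{K-i}$ by \eqref{eq:drift}.

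Consider the first step of the path if $\lambda=\lambda_0$, and the last step otherwise. Let $j$ and $z$ be the level and anchor of the quiet index from which this step starts. In both cases,
\[
|x_\lambda-z|\le C(2^{-i}+2^{-j-L}),\qquad\rho(i-j)\le\rho .
\]
Let $i'$ be the integer in $[j-L+1,j+L-1]$ nearest to $i$, so that $2^{|i-i'|}\le2\rho$. Choose $y$ with $|y-z|=2^{-i'}$. Then $|y-x_\lambda|\le C\rho2^{-i}$, and \eqref{eq:quiet} gives $\delta(y)\ge2^{-i'-1}\ge2^{-i-2}/\rho$. On the cube $H_\lambda:=\{x:|x-y|\le2^{-i-3}/\rho\}$ we therefore have
\[
2^{-K-i-3}\le\delta(x)\le C2^{K-i},\qquad|x-x_\lambda|\le C\rho2^{-i}.
\]
So a given point lies in $H_\lambda$ for at most $CK$ levels, and for at most $C\rho^d$ indices on each level. Also $|Q_\lambda|\le C\rho^d|H_\lambda|$. If $Q_\lambda$ lies in a dyadic cube $Q$, then $H_\lambda$ lies in the concentric dilate of $Q$ by a factor $C\rho$. These facts give
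\begin{equation}\label{eq:pack}
\sum_{\lambda\in\Omega,\ Q_\lambda\subseteq Q}|Q_\lambda|\le C\Theta|Q| .
\end{equation}

The rest is the usual Carleson embedding argument. For $0\le g\in L^{p'}$, let $g_\lambda$ be the mean of $g$ over $Q_\lambda$, and let $\mathcal Mg$ be its dyadic maximal function. Applying \eqref{eq:pack} to the maximal dyadic cubes with mean greater than $u>0$ gives
\[
\sum_{\lambda\in\Omega,\ g_\lambda>u}|Q_\lambda|\le C\Theta|\{\mathcal Mg>u\}| .
\]
Integration against $u^{p'-1}du$ and the maximal theorem yield $\sum_{\Omega}|Q_\lambda|g_\lambda^{p'}\le C\Theta\|g\|_{p'}^{p'}$. By H\"older's inequality,
\[
\int g\sum_\lambda|c_\lambda||Q_\lambda|^{-1/p}1_{Q_\lambda}=\sum_\lambda|c_\lambda||Q_\lambda|^{1/p'}g_\lambda\le C\Theta^{1/p'}\|c\|_{\ell^p}\|g\|_{p'} .
\]
As $\|c\|_{f_{p,r}}\le\|c\|_{f_{p,1}}$, the first estimate follows. Applying it with the exponents $p',r'$ to a sequence $c'$ supported in $\Omega$, we get
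\[
\sum_\lambda|c_\lambda c'_\lambda|\le\|c\|_{f_{p,r}}\|c'\|_{f_{p',r'}}\le C\Theta^{1/p}\|c\|_{f_{p,r}}\|c'\|_{\ell^{p'}} .
\]
This proves the second estimate.
\end{proof}

\begin{proposition}\label{prop:semi}
If $L$ is large enough, then every list $\bS$ satisfies
\[
\|A_\bS-D_\bS\|_{Y\to Y}\le CL^22^{-\gamma L},\qquad\|R_\bS\|_{\ell^{p_+}\to\ell^{p_+}}\le CL^22^{-\gamma L}.
\]
\end{proposition}

\begin{proof}
Let $R_\bh$ and $A_\bh$ be the matrices that add up the weights of all paths of type $\bh\in\Z^n$ and of the surviving ones, respectively. Then $0\le A_\bh\le R_\bh$ entrywise. By \eqref{eq:size} and Proposition~\ref{prop:paths}, all row and column sums of $R_\bh$ are at most
\[
C^n2^{-\gamma Ln}\rho(\bh)^{-3d-1}.
\]
By Schur's test, this bounds both matrices on every $\ell^q$, $1\le q\le\infty$. They shift levels by the fixed amount $\sum_ih_i$, so the same bound holds on $b_{p,r}$.

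The nonzero rows and columns of $A_\bh$ are indexed by $\Omega$. By Proposition~\ref{prop:carl}, its norm on $f_{p,r}$ is at most $CK\rho(\bh)^{3d}$ times its norm on $\ell^p$. Since $K\le\prod_i(2+|h_i|)$, all the norms we need are bounded by
\[
\prod_{i=1}^n\frac{C2^{-\gamma L}(2+|h_i|)}{\rho(h_i)} .
\]
We have $\sum_{h\in\Z}(2+|h|)/\rho(h)\le CL^2$. The sum over all types is thus at most $\sum_{n\ge1}(CL^22^{-\gamma L})^n$, and the result follows.
\end{proof}

\section{Representer Theorems of Optimal Length}\label{sec:opt}

We can now build one norm for which all the reductions are contractive. Throughout this section, $B$ and $k$ are the space and the kernel of Section~\ref{sec:wav}.

\begin{theorem}[Representer theorem of linear length]\label{thm:B}
Suppose that $s-d/p$ is not an integer, and let $0<\eps\le1/2$. There is a strictly convex norm $N$ on $B$, with
\[
\|f\|\le N(f)\le(1+\eps)\|f\|\qquad(f\in B),
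\]
that has the following property. For every $m\ge1$ and every set $S\subseteq\R^d$ of $m$ sites, there is a set $\Gamma_S\subseteq\Lambda$ with
\[
|\Gamma_S|\le Cm\log(1/\eps)
\]
such that, for all $\boldsymbol y\in\R^S$, the unique solution of \eqref{eq:mni} has the form $\sum_{\lambda\in\Gamma_S}\beta_\lambda k(\cdot,\lambda)$.

Moreover, there is a linear projection $P_S$ of $B$ onto the span of these sections such that $P_Sf=f$ on $S$ and $N(P_Sf)\le N(f)$ for all $f\in B$.
\end{theorem}

\begin{proof}
Choose $L\le C\log(1/\eps)$ so that both bounds in Proposition~\ref{prop:semi} are at most $\eps/4$. Proposition~\ref{prop:count} gives the bound on $|\Gamma_S|$. Taking suprema over all lists, including the empty one, define
\[
N_1(c):=\sup_\bS\big\|A_\bS|c|\big\|_Y,\qquad N_2(c):=\sup_\bS\big\|(I+R_\bS)|c|\big\|_{\ell^{p_+}},\qquad N:=N_1+\frac\eps4N_2 .
\]
These are norms because the matrices are nonnegative. We have $\|c\|_Y\le N_1(c)\le(1+\eps/4)\|c\|_Y$ and $N_2(c)\le2\|c\|_Y$. This gives the stated comparison.

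To see that $N$ is strictly convex, it suffices to check that $N_2$ is. Suppose that $N_2(c)=N_2(c')=1$ and $N_2(c+c')=2$. Choose $U_l=I+R_{\bS_l}$ with $\|U_l|c+c'|\|_{\ell^{p_+}}\to2$. The vectors $U_l|c|$ and $U_l|c'|$ lie in the unit ball of $\ell^{p_+}$, and the norm of their sum tends to $2$. By uniform convexity, $U_l(|c|-|c'|)\to0$. Since $\|U_l-I\|\le1/2$, we obtain $|c|=|c'|$. Next, the nonnegative sequence $\xi:=|c|+|c'|-|c+c'|$ satisfies
\[
2^{p_+}\ge\big\|U_l|c+c'|+U_l\xi\big\|_{\ell^{p_+}}^{p_+}\ge\big\|U_l|c+c'|\big\|_{\ell^{p_+}}^{p_+}+\|\xi\|_{\ell^{p_+}}^{p_+}.
\]
Hence $\xi=0$, and so $c=c'$.

Fix $S$ and put $\Pi_S:=D_S+G_S$. The case $T=1$ of Proposition~\ref{prop:semi} gives $\|G_S\|_{Y\to Y}\le\eps/4$. The operator $\Pi_S$ fixes $\psi_\lambda$ if $\lambda\in\Gamma_S$. It annihilates $\psi_\lambda$ if $\lambda$ does not meet $S$. In the remaining case it replaces $\psi_\lambda$ by the series of Proposition~\ref{prop:repl}. Values on $S$ are preserved in each case, so by continuity $\Pi_Sf=f$ on $S$ for all $f\in B$.

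Given a list $\bS$, let $\bS':=(S,S_1,\dots,S_T)$. Entrywise,
\[
|\Pi_Sc|\le A_S|c|,\qquad A_\bS A_S=A_{\bS'},\qquad(I+R_\bS)A_S\le I+E_S+R_\bS A_S=I+R_{\bS'} .
\]
Therefore $\Pi_S$ is a contraction for $N_1$, for $N_2$ and for $N$.

No index of $\Gamma_S$ is quiet, so $G_SD_S=0$. By induction,
\[
\Pi_S^n=D_S\sum_{i=0}^{n-1}G_S^i+G_S^n .
\]
These operators converge in norm to $P_S:=D_S(I-G_S)^{-1}$, which is a projection onto the range of $D_S$. It preserves values on $S$ and does not increase $N$. If $f$ solves \eqref{eq:mni}, then so does $P_Sf$, and uniqueness gives $f=P_Sf$.
\end{proof}

\paragraph{Interpretation and implications.}
No separation of the sites is assumed, and $\Gamma_S$ is read off from $S$ through \eqref{eq:quiet}. By Remark~\ref{rem:reg}, the same centres serve all labels, losses and regularization parameters. Any subspace that interpolates all labels has dimension at least $m$, so the dependence on $m$ cannot be improved with any kernel. For the present kernel the theorem is sharp even if the centres may depend on the labels, as we show next.

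\begin{theorem}[Sharpness]\label{thm:C}
Let $s>d/p$.

$\mathrm{(i)}$ For the original norm of $B$, no dataset with nonzero labels has a finite kernel expansion as an MNI solution.

$\mathrm{(ii)}$ There is $\eps_0>0$ with the following property. For each $m\ge1$ there is a dataset with $m$ sites such that, for $0<\eps\le\eps_0$ and every norm $N$ of distortion at most $1+\eps$, each solution of \eqref{eq:mni} has at least $c_0m\log(1/\eps)$ nonzero coefficients.

$\mathrm{(iii)}$ Suppose that $\alpha=s-d/p$ is an integer. For every equivalent norm $N$ and every $n$, there is a dataset with $\alpha+1$ sites for which no solution of \eqref{eq:mni} is a combination of $n$ kernel sections.
\end{theorem}

\begin{proof}
Let $q$ be conjugate to $p_-$. The upper estimate in \eqref{eq:disj} gives, by duality,
\begin{equation}\label{eq:lower}
\|w1_\Gamma\|^q+\|w1_{\Lambda\setminus\Gamma}\|^q\le\|w\|^q\qquad(w\in W,\ \Gamma\subseteq\Lambda).
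\end{equation}

(i) Suppose that a solution $f\ne0$ has its coefficients supported in a finite set $\Gamma$. Take $w=\sum_{x\in S}a_x\Phi(x)$ from Proposition~\ref{prop:cert}. Then $\|w1_\Gamma\|=\|w\|=1$, so $w$ is supported in $\Gamma$ by \eqref{eq:lower}. Hence
\[
\sum_{x\in S}a_xg(x)=\sum_{\lambda\in\Gamma}w_\lambda c_\lambda(g)\qquad(g\in C_c^\infty).
\]
The right side is the integral of $g$ against a continuous function. This forces all $a_x$ to vanish, a contradiction.

For the other parts, fix $e\ne0$. Points whose coordinates are rationals with odd denominators are dense in $\R^d$. For each such point $z$ there is $J\ge1$ with $(2^J-1)z\in\Z^d$. The indices $\lambda_i:=(Ji,(2^{Ji}-1)z,e)$, $i\ge0$, then satisfy
\begin{equation}\label{eq:self}
\psi_{\lambda_i}(x)=2^{-Ji\alpha}\psi^e\big(z+2^{Ji}(x-z)\big).
\end{equation}
We write $\mathbf e_1$ for the first coordinate vector of $\R^d$.

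(ii) Choose such a $z$ with $\psi^e(z)\ne0$, and an integer $R>2a$. Let $S:=\{z+lR\mathbf e_1:1\le l\le m\}$ and $w:=\sum_{x\in S}\Phi(x)$. Each $I_\lambda$ contains at most one site. On level $j$, the sequence $w$ has at most $Cm$ nonzero entries, each of modulus at most $C2^{-j\alpha}$. Thus $\|w\|\le Cm^{1/p'}$. By \eqref{eq:self} and translation, at least $m$ entries on level $Ji$ equal $2^{-Ji\alpha}\psi^e(z)$.

Choose $f$ with $\|f\|=1$ and $\langle f,w\rangle=\|w\|$, and use the labels $f|_S$. Let $g$ be a solution for $N$ with finite coefficient support $\Gamma$. Then $\|g\|\le1+\eps$ and $\langle g,w\rangle=\|w\|$, so $\|w1_\Gamma\|\ge\|w\|/(1+\eps)$. By \eqref{eq:lower},
\[
\|w1_{\Lambda\setminus\Gamma}\|\le(q\eps)^{1/q}\|w\|\le C\eps^{1/q}m^{1/p'} .
\]
On the other hand, for some $0\le i\le2|\Gamma|/m$, level $Ji$ contains fewer than $m/2$ elements of $\Gamma$. Therefore
\[
\|w1_{\Lambda\setminus\Gamma}\|\ge c_02^{-2J\alpha|\Gamma|/m}m^{1/p'} .
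\]
Comparing the two bounds proves (ii).

(iii) Since $\psi^e$ is nonzero and compactly supported, we can choose $z$ with $\partial_1^\alpha\psi^e(z)\ne0$. Put $f_T:=\sum_{i=1}^T\psi_{\lambda_i}$. By \eqref{eq:disj} and \eqref{eq:self},
\[
\|f_T\|\le T^{1/p_-},\qquad\partial_1^\alpha f_T(z)=T\,\partial_1^\alpha\psi^e(z).
\]
For small enough $t>0$, the difference quotient
\[
\Delta g:=t^{-\alpha}\sum_{l=0}^\alpha(-1)^{\alpha-l}\binom\alpha lg(z+lt\mathbf e_1)
\]
satisfies $|\Delta f_T|\ge c_0T$. For every $\lambda$ we have $|\Delta\psi_\lambda|\le\|\partial_1^\alpha\psi_\lambda\|_\infty\le C$.

Label the sites $z+lt\mathbf e_1$, $0\le l\le\alpha$, by $f_T$, and let $D$ be the distortion of $N$. A solution $g$ with at most $n$ terms would satisfy
\[
c_0T\le|\Delta g|\le Cn\|g\|\le CDnT^{1/p_-}.
\]
As $p_->1$, this is impossible for large $T$.
\end{proof}

\begin{example}
If $p>d$, Theorem~\ref{thm:B} applies to $W^{s,p}(\R^d)$ for every integer $s\ge1$. It also applies to $W^{2,2}(\R^3)$, where $\alpha=1/2$. For $W^{2,2}(\R^2)$ we have $\alpha=1$. Corollary~\ref{cor:refl} still gives a norm whose MNI solutions are all finite wavelet expansions. By Theorem~\ref{thm:C}(iii), their lengths are unbounded already for two sites.
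\end{example}

\section{Neural Networks and Vector-Valued Outputs}\label{sec:net}

The networks in \cite{HHV} appear as kernel sections of a space whose predual carries a supremum norm. Theorem~\ref{thm:B} gives exact network representations in reflexive smoothness spaces. We use the activation $\sigma(u)=\max(u,0)^2$ and an affine output layer.

\begin{corollary}\label{cor:net}
Let $B$ be $B^s_{p,r}(\R^d)$ or $F^s_{p,r}(\R^d)$, where $1<p,r<\infty$ and $s-d/p$ is positive and not an integer. There are an equivalent norm $N$ on $B$, a constant $C$ and a scalar network architecture with the following property. For every set $S$ of $m$ sites there are parameters $\theta_1,\dots,\theta_n$, $n\le Cm$, such that, for every $t\ge1$ and all labels in $\R^t$, the unique interpolant in $B^t$ that minimizes $\sum_{l=1}^tN(f_l)$ has the form
\[
f=\sum_{i=1}^n\boldsymbol\beta_i\,f^{\mathrm{net}}_{\theta_i},\qquad\boldsymbol\beta_i\in\R^t .
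\]
\end{corollary}

\begin{proof}
Use the spline wavelets of \cite{CDF}. Each $\psi^e$ is a product of $d$ univariate splines of some degree $n_0\ge2$. Each factor is a finite combination of truncated powers $\sigma(u-u_0)(u-u_0)^{n_0-2}$. The identities $u^2=\sigma(u)+\sigma(-u)$ and $4uv=(u+v)^2-(u-v)^2$ show that one layer can multiply two numbers. With $v=1$, it can also pass a number on unchanged. Hence one finite architecture realizes all the functions $\psi^e$.

Dilation, translation and scaling affect only the first and last affine maps, so this architecture realizes every $k(\cdot,\lambda)$. The vector problem splits into $t$ scalar problems with the same sites. Apply Theorem~\ref{thm:B} with $\eps=1/2$ to each of them. The set $\Gamma_S$ is the same for all.
\end{proof}

\section{Conclusions}\label{sec:conc}

For $\sigma$-compact features, the single constant $\kappa$ decides whether an equivalent norm makes the representer theorem of \cite{HHV} hold for all datasets, and it measures the distortion required. In Sobolev and Besov spaces with $s-d/p\notin\Z$, a distortion of $1+\eps$ turns a problem with no nonzero finite solutions into one whose solutions all have $O(m\log(1/\eps))$ terms. This order is optimal. Exact sparsity of linear size is thus compatible with reflexivity and strict convexity.

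The centres in Theorem~\ref{thm:B} are explicit, but the norm is defined by a supremum, and we make no claim that it can be evaluated efficiently. It would be useful to find a closed-form norm with the same property. It also remains open whether the linear bound holds for kernels without compact support, such as Mat\'ern kernels on $W^{s,p}(\R^d)$ with $p\ne2$.

\end{document}
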